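\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[left=3.3cm,right=3.3cm,top=3cm,bottom=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\area}{\mathrm{a}}
\newcommand{\ERel}{E^{\mathrm{rel}}}
\newcommand{\DRel}{D^{\mathrm{rel}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\title{The Area of the Undecided Region\\ in the Binary Mumford-Shah Model\\ for Randomly Textured Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
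The a posteriori error estimator of Berkels, Effland and Rumpf for the binary Mumford-Shah model is governed by the area of the region where the relaxed solution lies within $\eta$ of the threshold. For a Lipschitz image with a nonconstant segmentation, this area is at least of order $\eta$. We determine its exact exponent for textured images. The domain is the two-dimensional torus, the two intensities are fixed, and the image is a $C^1$ function plus a Gaussian multiscale series of nonnegative bumps with roughness $0<H<\frac12$ and any positive amplitude. Almost surely, if the segmentation is nonconstant, the area is $\eta^{(2-H)/(1+H)+o(1)}$. Consequently, up to $o(1)$ in the exponents, the binary energy grows like the power $3/(2-H)<2$ of the misclassified area, and the estimator decays like the power $(2-H)/(4+H)>\frac13$ of the duality gap. The true error attains the latter rate. The main step is to show that an almost optimal interface cannot run parallel to the optimal one for much more than a Larkin length without nearly touching it.
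\end{abstract}

\section{Introduction}
In its two-phase, piecewise constant form, the segmentation model of Mumford and Shah \cite{MuSh,ChVe} asks for a characteristic function $\chi$ minimizing
\[
E[\chi]=\int_\Omega\theta_1\chi+\theta_2(1-\chi)\dd x+|\mathrm D\chi|(\Omega),\qquad \theta_i=\tfrac1\nu(c_i-u_0)^2 .
\]
Here, $u_0$ is the image, and $c_1\neq c_2$ and $\nu>0$ are fixed. Chan, Esedoglu and Nikolova \cite{ChEsNi} reduced this problem to a convex one. Berkels \cite{Be} showed that a minimizer is obtained by thresholding at $\frac12$ the minimizer $u$ of the strictly convex functional
$\ERel[v]=\int_\Omega v^2\theta_1+(1-v)^2\theta_2\dd x+|\mathrm Dv|(\Omega)$.
Berkels, Effland and Rumpf \cite{BER} used this relaxation and its predual $\DRel$ to certify computed segmentations. For any primal-dual pair $(v,q)$ they proved
\begin{align}
\|u-v\|_{L^2}^2&\le\err_u^2[v,q]:=\tfrac{2\nu}{(c_1-c_2)^2}\big(\ERel[v]+\DRel[q]\big),\label{eq:erru}\\
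\|\chi-\chi_{[v>\frac12]}\|_{L^1}&\le\err_\chi[v,q]:=\inf_{0<\eta<\frac12}\big(\area[v,\eta]+\eta^{-2}\err_u^2[v,q]\big),\label{eq:errchi}
\end{align}
where $\area[v,\eta]$ is the area of the \emph{undecided region} $[|v-\frac12|\le\eta]$. They motivate \eqref{eq:errchi} by the empirical finding that relaxed solutions of many images are steep at the interface. Smoothness of the image does not explain this finding. For a Lipschitz image with a nonconstant segmentation one always has $\area[u,\eta]\ge c\eta$, and the estimator decays no faster than the cube root of the duality gap. Photographs, however, carry texture on all scales. Their power spectra are close to $|k|^{-2-2H}$, often with a small positive $H$ \cite{ToTaCh}. We therefore ask how large the undecided region of a textured image is, and what rate this gives the estimator.

Duality based error control for total variation problems has been developed by Bartels \cite{Ba} and by Bartels and Kaltenbach \cite{BaKa}. It concerns the relaxed solution and does not address $\area[u,\eta]$. In classification, a power bound for this quantity is known as a margin condition and is imposed as a hypothesis, see Audibert and Tsybakov \cite{AuTs}. De Castro, Duval and Petit \cite{DeDuPe} studied the stability of sets of prescribed curvature for regular data with a positive second variation. Jalalzai \cite{Ja} proved that total variation minimizers are flat at their extrema. For rough one-dimensional data, closely related questions were answered in the language of the Burgers equation by Sinai \cite{Si} and Molchan \cite{Mo}.

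In two dimensions, the interface is an elastic line pinned by disorder in the sense of Larkin \cite{La}, and changing the threshold amounts to applying a uniform force. The scaling relation of Narayan and Fisher \cite{NaFi}, which Le Doussal and Wiese \cite{LeWi} examined for ground states by renormalization methods, predicts that a line of roughness $\zeta$ responds by jumps whose areas $S$ have density proportional to $S^{-2+2/(1+\zeta)}$. Rigorous results on the height and energy of minimal curves and surfaces in correlated disorder are due to Dembin, Elboim and Peled \cite{DEP} and to Otto, Palmieri and Wagner \cite{OPW}, see also \cite{COP}. We are not aware of a published proof of the exponent of the area response for such a line.

This paper determines that exponent on the torus for the Gaussian textures \eqref{eq:image} with $0<H<\frac12$. Almost surely, if the segmentation is nonconstant,
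\[
\area[u,\eta]=\eta^{\alpha+o(1)},\qquad\alpha=\frac{2-H}{1+H}\in(1,2).
\]
The value has a simple heuristic explanation. Moving the interface by $\delta$ along a length $\ell$ costs $\delta^2/\ell$, whereas the texture contributes about $\delta^{H+3/2}\ell^{1/2}$. The two balance at the Larkin length $\ell=\delta^\beta$, $\beta=(1-2H)/3$. The cheapest of $1/\ell$ such moves costs $\delta^2$ and sweeps the area $\delta^{1+\beta}$, so it is triggered by the force $\eta=\delta^{1-\beta}$. This gives $\alpha=(1+\beta)/(1-\beta)$, in agreement with the above prediction for $\zeta=1/\beta$. The difficulty is to exclude cheap moves that are long and thin.

The argument is organized as follows. We first reduce the question to a family of geometric problems (see Section~\ref{sec:model}) and bound averages of the texture along the optimal interface (see Section~\ref{sec:average}). Conditioning on the segmentation then allows us to modify the texture next to the interface (see Section~\ref{sec:pin}). In this way we show that long thin moves can be cut into short ones at negligible cost (see Section~\ref{sec:local}). This yields matching bounds for the area (see Section~\ref{sec:area}) and the exact rate of the estimator (see Section~\ref{sec:estimator}).

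\section{Textured Images and the Level Sets of the Relaxed Solution}\label{sec:model}
Let $\Omega=\R^2/\Z^2$. The estimates \eqref{eq:erru} and \eqref{eq:errchi} hold there with unchanged proofs. Fix $H\in(0,\frac12)$, $\bar u\in C^1(\Omega)$ and a function $0\le\varphi\in C_c^\infty((-1,1)^2)$ that is positive on $[-\frac12,\frac12]^2$. Put $\delta_j=2^{-j}$, and let $\varphi_{jk}$ be the periodization of $\delta_j^H\varphi(2^jx-k)$. We consider the image
\begin{equation}\label{eq:image}
u_0=\bar u+\sum_{j\ge1}\xi_j,\qquad\xi_j=\sum_{k\in\{0,\dots,2^j-1\}^2}Z_{jk}\varphi_{jk},
\end{equation}
with independent standard normal $Z_{jk}$, and call $\xi_j$ the $j$th \emph{layer}. Almost surely $\max_k|Z_{jk}|\le C\sqrt j$, so $u_0$ is continuous. The function $f=\theta_2-\theta_1$ is affine in $u_0$ with nonzero slope. After rescaling $\varphi$ and possibly changing the sign of $Z$, we may thus write $f=\bar f+\sum_j\xi_j$ with a deterministic $\bar f\in C^1(\Omega)$.

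Up to a constant, $E[\chi_A]$ equals the submodular functional $J_f(A)=\operatorname{Per}(A)-\int_Af\dd x$. We use the following standard facts (cf.\ \cite{ChDa} and \cite[Section~2]{BER}). The functional $J_f$ has a smallest minimizer, which increases with $f$. If $f_1<f_2$, every minimizer of $J_{f_1}$ is contained in every minimizer of $J_{f_2}$. Finally, $[u>s]$ minimizes $J_{f+(1-2s)(\theta_1+\theta_2)}$ for $0\le s<1$.

Let $\Sigma_t$ be the smallest minimizer of $J_{f+t}$, and put $\Sigma=\Sigma_0=[u>\frac12]$ and $\Delta(t)=|\Sigma_t\triangle\Sigma|$. Since $\theta_1+\theta_2$ is bounded and bounded away from zero,
\begin{equation}\label{eq:compare}
\Delta(c\eta)\le\big|[\tfrac12-\eta<u\le\tfrac12]\big|\le\area[u,\eta]\le\Delta(C\eta)+\Delta(-C\eta),
\end{equation}
with constants depending on the image. If $f$ were Lipschitz, $\Sigma_\eta$ would contain all translates of $\Sigma$ by at most $c\eta$, which gives the linear lower bound mentioned in the introduction. From $J_{f+\eta}(A)\ge J_{f+\eta}(\Sigma_\eta)$ and $J_f(\Sigma_\eta)\ge J_f(\Sigma)$ we obtain
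\begin{equation}\label{eq:growth}
J_f(A)-J_f(\Sigma)\ge\eta\big(|A\setminus\Sigma|-\Delta(\eta)\big)\qquad\text{for }A\supset\Sigma,\ \eta>0.
\end{equation}
Moreover,
\begin{equation}\label{eq:mean}
\Ex\big[\Delta(\eta)+\Delta(-\eta)\big]\le C\eta .
\end{equation}
Indeed, $f=f^\perp+\lambda\sum_k\varphi_{1k}$ with a normal variable $\lambda$ independent of $f^\perp$, and $\sum_k\varphi_{1k}\ge c$. For fixed $f^\perp$, the area $V(\lambda)=|\Sigma|\in[0,1]$ is nondecreasing and $\Delta(\eta)+\Delta(-\eta)\le V(\lambda+\eta/c)-V(\lambda-\eta/c)$. Integration gives \eqref{eq:mean}. In particular, the minimizer $\chi=\chi_\Sigma$ of $E$ is almost surely unique.

\begin{lemma}[Regularity of the interface]\label{lem:geometry}
Let $f$ be continuous, $|f|\le K$ and $K\ge1$. The boundary of a minimizer of $J_f$ consists of finitely many closed $C^2$ curves of curvature $f$ and satisfies the interior and exterior ball condition with radius $\rho=1/(200K)$.

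If $A\subset A'$ both satisfy this ball condition and $S=|A'\setminus A|\le c(\rho)$, then $A'$ lies within distance $CS^{1/2}$ of $A$. The normal of $A'$ at any boundary point then differs by at most $C(\rho)S^{1/4}$ from the normal of $A$ at the nearest point.
\end{lemma}
\begin{proof}
By the regularity theory for almost minimizers of the perimeter, the boundary is a compact $C^1$ manifold \cite[Theorems 26.5 and 28.1]{Ma}. The Euler-Lagrange equation shows that it is $C^2$ with curvature $f$. Let $R=1/(10K)$ and center the disc $B_R$ at a boundary point. Adding or removing $B_R$ shows that the length of the boundary in $B_R$ is at most $\pi R+K\pi R^2<3.6R$. Each arc in $B_R$ that meets $B_{R/10}$ has length at least $1.8R$, so there is only one. Its curvature is at most $K$ and its length is less than $1/K$, so it avoids the two tangent discs of radius $R/20$.

A point of $A'$ at distance $d$ from $A$ gives $S\ge c\min\{d,\rho\}^2$ by the interior ball condition. Finally, the exterior ball of $A'$ at such a boundary point is disjoint from the interior ball of $A$ at the nearest point. The two normals thus satisfy $|n+n'|\ge2-d/\rho$.
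\end{proof}

Let $r$ be the largest power of $2$ such that $\Sigma$ satisfies the ball condition with radius $100r\le1/200$. We cover $\partial\Sigma$ by at most $Cr^{-2}$ \emph{charts}, chosen as a function of $\Sigma$ alone. After a symmetry of the square grid, which preserves the assumptions on $\varphi$, a chart consists of a union $I_0$ of three consecutive dyadic intervals of length $r$ and a function $h\in C^2(I_0)$ with $|h'|\le2$. In the strip $\{(x,y):x\in I_0,\ |y-h(x)|<2r\}$, the set $\Sigma$ is the subgraph of $h$. The graphs over the middle thirds cover $\partial\Sigma$. In a chart, the Euler-Lagrange equation reads
\begin{equation}\label{eq:ode}
h'=\psi(p),\qquad p'=-f(x,h),\qquad\psi(p)=p/\sqrt{1-p^2}.
\end{equation}
We modify $\psi$ where $|\psi|>2$ so that it is $12$-Lipschitz on $\R$.

\section{Averages of the Texture along the Interface}\label{sec:average}
The scales attached to the $j$th layer are
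\[
\beta=\tfrac{1-2H}3,\qquad\ell_j=2^{-\lceil\beta j\rceil},\qquad d_j=16\delta_j,\qquad e_j=\delta_j^2/\ell_j .
\]
Note that $\ell_j^3$ is comparable to $\delta_j^{1-2H}$ and that $e_j/4\le e_{j+1}\le e_j/2$. A \emph{$j$-box} is a half-open dyadic interval of length $\ell_j$, and $\langle\cdot\rangle_W$ denotes the mean over $W$. In a chart, we put $\tilde f(x,y)=f(x,h(x)+y)-f(x,h(x))$ and
\[
Q_j(x)=\frac{\ell_j}{\delta_j}\sup_{I,\;0\le y\le d_j}\Big(\Big|\int_I\tilde f(s,y)\dd s\Big|+\Big|\int_I\xi_j(s,h(s)+y)\dd s\Big|\Big).
\]
Here, $I\subset I_0$ runs through the intervals contained in the $j$-box of $x$ together with its two neighbors. Although $h$ is optimized for the texture, $Q_j$ is typically of order one.

\begin{proposition}[Averaging]\label{prop:average}
Let $G_K$ be the event that $|f|\le K$ and that, in all charts and for all $j$,
\[
Q_j\le Kj\qquad\text{and}\qquad\langle Q_j\rangle_W\le K\quad\text{for all intervals }W\subset I_0\text{ with }|W|\ge j\ell_j .
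\]
Then $\Prob(G_K)\to1$ as $K\to\infty$.
\end{proposition}
The proof combines averaging along curves, in the spirit of Catellier and Gubinelli \cite{CaGu}, with the counting argument for greedy lattice animals \cite{CGGK}.
\begin{proof}
It suffices to find an almost surely finite $K$. Hence constants may be random in this proof, and finitely many layers may be absorbed in them. Fix a chart, and write $f_{<j}=\bar f+\sum_{i<j}\xi_i$ and $f_{\ge j}=f-f_{<j}$. On a $j$-box $I$ we define
\[
X_j=\frac{\ell_j}{\delta_j}\sup_{m\le1,\ y\in\R,\ I'\subset I}\Big(1+\frac{|y|}{\delta_j}\Big)^{-H/2}\delta_j^m\Big|\int_{I'}\partial_2^m\xi_j(x,h+y)\dd x\Big|,
\]
and we let $Y_j\ge1$ be the smallest number with
\[
\delta_j\Big|\int_{I'}\partial_2f_{<j}(x,h+y)\dd x\Big|+\Big|\int_{I'}f_{\ge j}(x,h+y)\dd x\Big|\le Y_j\frac{\delta_j}{\ell_j}
\]
for all intervals $I'\subset I$ and $|y|\le d_j$. Up to a constant, $Q_j$ is bounded by the sum of $X_j+Y_j$ over three boxes. It is therefore enough to prove
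\begin{equation}\label{eq:goal}
\langle X_j+Y_j\rangle_W\le C\omega_j(W),\qquad\omega_j(W)=(1+j\ell_j/|W|)^{1/2},
\end{equation}
for dyadic intervals $W\subset I_0$ with $\ell_j\le|W|\le r$. Summing over the layers gives
\begin{equation}\label{eq:Y}
\langle Y_j\rangle_W\le C+C\sum_{i<j}2^{-\beta(j-i)}\langle X_i\rangle_W+C\sum_{i\ge j}2^{-\mu(i-j)}\langle X_i\rangle_W
\end{equation}
with $\mu=1-2\beta-H/2$. The trivial bound $X_j\le C\sqrt j\,\ell_j^2\delta_j^{H-1}$ then implies $X_j+Y_j\le C2^{\kappa_0j}$ with $\kappa_0=\mu-H/4\in(0,1-\beta)$. We claim the reverse estimate
\begin{equation}\label{eq:X}
\langle X_j^2\rangle_W\le C\big(\langle Y_j\rangle_W+j\ell_j/|W|\big).
\end{equation}
In its proof, we omit the index of $\delta_j$ and $\ell_j$.

\emph{Approximation of $h$.} If $F$ is $C^1$ and $|\zeta(a)|+\int_a^b|\zeta'|\le\delta$, then for any continuous $\gamma$
\begin{equation}\label{eq:parts}
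\Big|\int_a^bF(x,\gamma+\zeta)-F(x,\gamma)\dd x\Big|\le2\delta\sup_{a\le s\le b,\ |y|\le\delta}\Big|\int_a^s\partial_2F(x,\gamma+y)\dd x\Big| .
\end{equation}
Indeed, with $\Phi(s,y)=\int_a^sF(x,\gamma+y)\dd x$, the integral on the left equals $\Phi(b,\zeta(b))-\Phi(b,0)-\int_a^b\partial_2\Phi(s,\zeta)\zeta'\dd s$.

Divide each $j$-box in $W$ into $n=\lceil100Y_j\rceil$ equal pieces. For large $j$ they are longer than $2\delta$. On a piece $[a,b]$, let $(\gamma,\pi)$ solve \eqref{eq:ode} with $f_{<j}$ in place of $f$. Its initial value is $(h(a),p(a))$, rounded to the grid $\frac\delta4\Z\times\frac{n\delta}{100\ell}\Z$. Put $\zeta=\gamma-h$. As long as $|\zeta(a)|+\int_a^x|\zeta'|\le\delta$, the estimate \eqref{eq:parts} with base curve $h$ gives
\[
|\pi-p|\le\frac{n\delta}{200\ell}+3Y_j\frac\delta\ell\le\frac{n\delta}{25\ell},\qquad\text{hence}\qquad|\zeta(a)|+\int_a^x|\zeta'|\le\frac\delta8+\frac{12\delta}{25}<\delta .
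\]
By continuity, both bounds hold on the whole piece.

\emph{Counting.} Call the symmetry of the chart, the interval $W$, the numbers $n$ and the initial values an \emph{itinerary}. Let $N$ be its total number of pieces. There are at most $2^{C(j+N)}$ choices for the symmetry, $W$, the numbers $n$ and the first initial value. Given $(\gamma,\pi)$ on one piece, the above bounds leave at most $C$ choices for the next initial value within a box, and at most $C(1+n)$ when a new box starts. All itineraries with $N$ pieces that can occur thus belong to a family of size $2^{C(j+N)}$ determined by $f_{<j}$, in which all pieces are longer than $2\delta$.

Condition on $f_{<j}$ and fix a member of this family. For a piece $P$ let
\[
\Xi_P=\delta^{-H-\frac12}|P|^{-\frac12}\sup_{m\le2,\ y\in\R,\ P'\subset P}\Big(1+\frac{|y|}\delta\Big)^{-H/2}\delta^m\Big|\int_{P'}\partial_2^m\xi_j(x,\gamma+y)\dd x\Big| .
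\]
The bumps have width $2\delta$ and bounded overlap, so $\delta^m\int_{P'}\partial_2^m\xi_j(x,\gamma+y)\dd x$ has variance at most $C\delta^{2H+1}|P'|$ for $m\le3$. By Dudley's inequality \cite[Theorem 8.1.6]{Ve}, the normalized supremum over any $y$-interval of length $\delta$ is uniformly sub-Gaussian. The weight allows a union bound over these intervals, whence $\Ex\exp(c\Xi_P^2)\le2$ with a deterministic $c$. The variables $\Xi_P$ of the even pieces are independent, and so are those of the odd pieces. Thus $\Ex\exp(\frac c2\sum_P\Xi_P^2)\le2^N$. By a union bound and the Borel-Cantelli lemma, almost surely $\sum_P\Xi_P^2\le C(j+N)$ for all $j$, all $N$ and all members of the families.

Applying \eqref{eq:parts} with the base curves $\gamma+y$, we obtain on each box $I$
\[
X_j\le C\ell\,\delta^{H-\frac12}\sum_{P\subset I}|P|^{\frac12}\Xi_P\le C\Big(\sum_{P\subset I}\Xi_P^2\Big)^{\frac12}.
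\]
Since $N\le C\langle Y_j\rangle_W|W|/\ell$, this proves \eqref{eq:X}.

\emph{Iteration.} Let $B_j$ be the maximum of $\langle X_j\rangle_W/\omega_j(W)$ over all dyadic $W\subset I_0$ with $|W|\le r$. It is attained with $|W|\ge\ell_j$. We have $\omega_i\le(\ell_i/\ell_j)^{1/2}\omega_j$ for $i<j$ and $\omega_i\le C\omega_j$ for $i\ge j$. Hence \eqref{eq:Y} and \eqref{eq:X} yield
\[
B_j^2\le C+C\sum_{i<j}2^{-\beta(j-i)/2}B_i+C\sum_{i\ge j}2^{-\mu(i-j)}B_i .
\]
If $B_i\le b2^{\kappa i}$ for all $i$, where $b\ge1$ and $0\le\kappa\le\kappa_0$, then $B_j\le C\sqrt b\,2^{\kappa j/2}$ for all $j$, with $C$ independent of $b$ and $\kappa$. Starting from $\kappa_0$ and iterating, we find that the $B_j$ are bounded. Now \eqref{eq:goal} follows from \eqref{eq:Y}.
\end{proof}

\section{Excursions and Pinning}\label{sec:pin}
From now on we fix $K$ and write $G=G_K$. Unless stated otherwise, constants depend only on $K$, $H$ and $\varphi$, and layer indices are sufficiently large. We work in one chart. Points and intervals may depend on $\Sigma$ and stay at distance at least $r/4$ from the ends of $I_0$.

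\paragraph{Relative energy.}
A function $w$ on an interval $I$ is \emph{admissible} if $0\le w\le r$ and $|w'|\le1$. Its relative energy is
\[
\cR_I(w)=\int_I\Big(\sqrt{1+(h'+w')^2}-\sqrt{1+h'^2}-pw'-\int_0^{w(x)}\tilde f(x,y)\dd y\Big)\dd x .
\]
The first three terms of the integrand add up to a value between $cw'^2$ and $w'^2$. By \eqref{eq:ode}, for two functions with equal boundary values, the difference of $\cR_I$ equals the difference of $J_f$ between the corresponding subgraphs of $h+w$. An \emph{excursion} is an admissible function with zero boundary values, extended by zero. As $\Sigma$ is a minimizer, $\cR\ge0$ for all excursions. We call an admissible $w$ \emph{$\sigma$-minimal} on $I$ if $\cR_I(w)\le\cR_I(\tilde w)+\sigma$ for all admissible $\tilde w$ with the same boundary values. This property passes to subintervals.

A symmetric tent function $t$ of height at most $d_j$ and half-width $\kappa\ell_j$, supported in $[x-\ell_j,x+\ell_j]$, satisfies
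\begin{equation}\label{eq:tent}
\cR(t)\le C\big(\kappa^{-1}+Q_j(x)\big)e_j,
\end{equation}
because each set $[t>y]$ is an interval. Let $w$ be $\sigma$-minimal on $[a,b]$, and let $t_a,t_b$ be admissible tents with disjoint supports and apexes $(a,w(a))$ and $(b,w(b))$. Extending $w|_{[a,b]}$ by the outer halves of the tents produces an excursion $\hat w$, and we say that $w$ is \emph{cut} at $a$ and $b$. The inner halves form a competitor for $w$, so
\begin{equation}\label{eq:cut}
\cR(\hat w)\le\sigma+\cR(t_a)+\cR(t_b).
\end{equation}

\paragraph{Conditioning on the segmentation.}
Fix an index $j_{\max}$. In each of the arguments below, it is taken larger than all layers that are modified. Let $\cK(\Sigma)$ be the set of $(j,k)$ with $j\le j_{\max}$ and $\int_\Sigma\varphi_{jk}=0$. Fix a set $\cK$ and all coefficients outside $\cK$, and denote the vector of the remaining ones by $Z$. Let $\cD\subset\R^\cK$ be the set of those $Z$ for which $\cK(\Sigma)=\cK$.

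The set $\Sigma$ is the same for all $Z\in\cD$. Indeed, the functionals of two such vectors agree on both smallest minimizers, so each of these sets minimizes both functionals. Furthermore, $\cD-z\subset\cD$ for $z\ge0$, since this shift does not decrease $J_f$ and leaves $J_f(\Sigma)$ unchanged. Thus, given $\cK(\Sigma)$ and the other coefficients, the charts are fixed, and the law $\Prob'$ of $Z$ is the standard Gaussian measure conditioned on $\cD$. For $A\subset\cD$ and $z\ge0$ we have
\begin{equation}\label{eq:shift}
\Prob'(A-z)=\int_A\exp\big(z\cdot Z-\tfrac12|z|^2\big)\dd\Prob' .
\end{equation}
The first part of the next lemma is a variant of the winner gap estimate of Beier and V\"ocking \cite{BeVo}. The second is a modification argument of the kind used in first-passage percolation \cite{BeKe,DEPc}.

\begin{lemma}[Shifts]\label{lem:shift}
(i) Let $z\ge0$, $\tau>0$ and $\Lambda\ge|z|$. If $|z\cdot Z|\le\Lambda$ and $Z+\tau z\notin\cD$ on $A\subset\cD$, then $\Prob'(A)\le5\tau\Lambda$.

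(ii) Let finitely many $z_b\ge0$ have disjoint supports, and let $\cD'\subset\cD$ satisfy $\cD'-z_b\subset\cD'$ for all $b$. Let $T_b\subset\R^\cK$ be invariant under translations along $z_{b'}$ for $b'\ne b$. Call $b$ \emph{eligible} if $Z-z_b\in T_b$ and $|z_b\cdot Z|+|z_b|^2\le\Lambda$. If on $A\subset\cD'$ no $T_b$ occurs but at least $n$ indices are eligible, then $\Prob'(A)\le(1+\exp(-\Lambda))^{-n}\,\Prob'(\cD')$.
\end{lemma}
\begin{proof}
(i) The sets $A-k\tau z$ with integers $0\le k\le1/(\tau\Lambda)$ are disjoint. By \eqref{eq:shift}, each has probability at least $\exp(-\frac32)\Prob'(A)$.

(ii) For a set $B$ of indices, let $A_B$ be the part of $A$ on which all $b\in B$ are eligible. On $A_B-\sum_{b\in B}z_b\subset\cD'$, the event $T_b$ occurs precisely for $b\in B$. These sets are therefore disjoint, and \eqref{eq:shift} gives $\Prob'(\cD')\ge\sum_B\exp(-\Lambda|B|)\Prob'(A_B)\ge(1+\exp(-\Lambda))^n\Prob'(A)$.
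\end{proof}

\paragraph{Pins.}
For an interval $I$ with $|I|\ge\delta_j$, the \emph{pin} $z=z(j,I)$ is the coefficient vector in layer $j$ given by
\[
z_{jk}=\frac{\ell_j}{\delta_j}\int_I\varphi_{jk}(x,h(x)+7\delta_j)\dd x .
\]
Its field $g=\sum_kz_{jk}\varphi_{jk}$ is nonzero only over the $2\delta_j$-neighborhood of $I$, at heights between $\delta_j$ and $13\delta_j$ above the graph of $h$. In particular, $z$ is supported in $\cK$. At most $C|I|/\delta_j$ entries are nonzero, and all are at most $C\ell_j\delta_j^H$. By the positivity of $\varphi$, for every $x\in I$ some bump has $\varphi_{jk}(x,h(x)+7\delta_j)\ge c\delta_j^H$, and hence $z_{jk}\ge c\ell_j\delta_j^H$. Consequently, $|z|^2$ is comparable to $|I|/\ell_j$, and
\begin{equation}\label{eq:pin}
0\le g\le C\frac{\delta_j}{\ell_j^2},\qquad\int_0^{d_j}g(x,h(x)+y)\dd y\ge c\,\frac{e_j}{\ell_j}\quad\text{for }x\in I .
\end{equation}
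Moreover, $|z\cdot Z|\le Q_j(x)$ if $I\subset[x-\ell_j,x+\ell_j]$. Replacing $Z$ by $Z-\lambda z$ adds $\lambda\int\!\int_0^{w(x)}g(x,h+y)\dd y\dd x$ to $\cR(w)$.

We now put
\[
\Theta_j=2^{j^{4/5}},\qquad L_j=\Theta_j\delta_j^\beta .
\]
Let $N_j(x,\sigma)$ be the event that some excursion $w$ supported in $[x-2L_j,x+2L_j]$ satisfies $d_j/2\le\max w\le d_j$ and $\cR(w)\le\sigma$.

\begin{lemma}[Short excursions]\label{lem:short}
We have $\Prob(G\cap N_j(x,\sigma))\le\Theta_j^6\,\sigma/e_j$. On $G$, and for $\sigma\le e_j$, every excursion as in the definition of $N_j(x,\sigma)$ satisfies $\int w\ge\Theta_j^{-4}\ell_j\delta_j$.
\end{lemma}
\begin{proof}
We may assume $\sigma\le e_j$. On $G$, the integral of $\tilde f(\cdot,y)$ over any interval of length at most $4L_j$ is bounded by $Cj\Theta_j\delta_j/\ell_j$ for $0\le y\le d_j$. The number of components of $[w>y]$, integrated over $y$, is at most $\int|w'|$. Hence
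\[
c\|w'\|_{L^2}^2\le e_j+Cj\Theta_j\frac{\delta_j}{\ell_j}L_j^{1/2}\|w'\|_{L^2},\qquad\text{so that}\qquad\|w'\|_{L^2}^2\le\Theta_j^4e_j .
\]
Thus $w\ge d_j/4=d_{j+2}$ on an interval of length $\Theta_j^{-4}\ell_j$, which gives the second claim. Let $z=z(j+2,[x-2L_j,x+2L_j])$ and $\tau=C\Theta_j^4\sigma/e_j$. By \eqref{eq:pin}, $w$ has negative relative energy for the coefficients $Z+\tau z$, so $Z+\tau z\notin\cD$. Lemma~\ref{lem:shift}(i) with $\Lambda=Cj\Theta_j$ completes the proof.
\end{proof}

\section{Localization of Almost Minimal Interfaces}\label{sec:local}
Lemma~\ref{lem:short} only covers excursions of about the Larkin length. The following result reduces all other competitors to these.

\begin{proposition}[Localization]\label{prop:local}
On $G$, outside an event of probability $\exp(-cj^2)$, the following holds in all charts, for all $x$ and for all $\sigma\ge\delta_j^{10}$. If $w\le d_j$ is $\sigma$-minimal on $[x-L_j,x+L_j]$, then there is an excursion $\hat w\le d_j$ supported in this interval with $\hat w(x)=w(x)$ and $\cR(\hat w)\le\Theta_j\sigma$.
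\end{proposition}
The idea is to find points where $w$ is so small that cutting is cheap. Rare local configurations of the texture, which we call traps, force $w$ down by many dyadic scales. Since $w$ could avoid a trap of a fine layer by passing high above it, a second argument is needed to show that it enters one.
\begin{proof}
Let $k_0=\lceil3/\beta\rceil$, so that $\ell_{i+k_0}\le\ell_i/8$. Put $m=\lceil j^{1/4}\rceil$, $M=k_0m$ and $I_i^\pm(x)=x\pm[\ell_i/4,\ell_i/2]$. For $j\le i\le10j$, we call $x\in2\ell_i\Z$ an \emph{$i$-trap} if the following holds for all $a\in I_i^-(x)$ and $b\in I_i^+(x)$:
\begin{center}
every $e_{i+2M}$-minimal $w$ on $[a,b]$ with $w(a),w(b)\le d_i$ satisfies $\min w\le d_{i+2M}$.
\end{center}
For fixed $h$, this depends only on $f$ over $[x-\ell_i/2,x+\ell_i/2]$.

\emph{Step 1: A trap survives every shift $Z\mapsto Z-z$ with $z\ge0$.} Let $w$ be $\sigma$-minimal for the shifted energy $\cR^z$. Let $\tilde w$ minimize $\cR$ among the admissible functions with the same boundary values. It exists by the Arzel\`a-Ascoli theorem and lower semicontinuity. Then
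\[
\cR(w\vee\tilde w)-\cR(\tilde w)=\cR(w)-\cR(w\wedge\tilde w)\le\cR^z(w)-\cR^z(w\wedge\tilde w)\le\sigma .
\]
So the original trap applies to $w\vee\tilde w\ge w$.

\emph{Step 2: Creating a trap.} Let $x\in2\ell_i\Z$, $0\le o<\ell_i/32$ and $i_k=i+kk_0$. Suppose that $Z\in\cD$ and that $Q_{i_k}(x+o)\le\Lambda$ for $0\le k\le2m$, where $\Lambda\ge1$. Put $I_{(0)}^\pm=I_i^\pm(x)$ and $I_{(k)}^\pm=I_{i_k}^\pm(x+o)$ for $k\ge1$, and let
\[
z_x=\lambda\sum_{k=1}^{2m}\big(z(i_k,I_{(k)}^-)+z(i_k,I_{(k)}^+)\big).
\]
We claim that $x$ is an $i$-trap for $Z-z_x$ if $\lambda=C\Lambda$ with $C$ large.

Let $w$ be as in the definition of a trap, for the shifted energy. We show by induction that $w\le d_{i_k}$ at some point of each of the two intervals $I_{(k)}^\pm$. For $k=0$ this is assumed. Given such points for $k<2m$, cut $w$ there with tents of half-width $\kappa\ell_{i_k}$, where $\kappa\le\frac1{16}$. The tents can only meet the pins of index $k$. By \eqref{eq:tent}, \eqref{eq:cut} and \eqref{eq:pin},
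\[
\cR^{z_x}(\hat w)\le C(\kappa^{-1}+\Lambda+\lambda\kappa)e_{i_k}.
\]
On the other hand, $\cR(\hat w)\ge0$. If $w>d_{i_{k+1}}$ throughout one of the intervals $I_{(k+1)}^\pm$, then \eqref{eq:pin} gives $\cR^{z_x}(\hat w)\ge c\lambda e_{i_k}$. Choosing first $\kappa$ small and then $\lambda/\Lambda$ large makes these bounds contradict each other. This proves the claim. Note also that $|z_x\cdot Z|+|z_x|^2\le Cm\Lambda^2$.

\emph{Step 3: Traps are frequent.} Let $l_2=\delta_j^\beta\exp(C_0m^3)$ with a large constant $C_0$, and let $W$ be an interval of length $l_2/2$. Consider the points $x\in2\ell_i\Z$ with $[x-\ell_i,x+\ell_i]\subset W$, and the at most $4^M$ offsets $o\in\ell_{i+2M}\Z\cap[0,\ell_i/32)$. The $(i+2M)$-boxes of the points $x+o$ fill a fixed fraction of $W$. The function $\sum_{k\le2m}Q_{i_k}$ is constant on each of them, and on $G$ its mean over $W$ is at most $Cm$. Hence, for some offset, at least half of the points $x$ satisfy the hypothesis of Step~2 with $\Lambda=Cm$.

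We apply Lemma~\ref{lem:shift}(ii) separately to each offset, with $T_x$ the event that $x$ is an $i$-trap. The probability that $G$ holds and none of these points is an $i$-trap is at most
\[
4^M\big(1+\exp(-Cm^3)\big)^{-c\exp(C_0m^3)}\le\exp(-j^2).
\]
Take a union bound over $i$ and over a grid of intervals $W$. We may then assume that every interval of length $l_2$ contains, for each $i\in[j,10j]$, the $\ell_i$-neighborhood of an $i$-trap.

\emph{Step 4: Descent through the layers.} Let $l_{n+1}=10j^2l_n$. We prove the following statement for $2\le n\le9j/M$, discarding at each stage an event of probability $\exp(-cj^2)$:
\begin{equation}\label{eq:descent}
\begin{gathered}
\text{if $w\le d_j$ is $e_{j+nM}$-minimal on an interval of length $l_n$,}\\
\text{then }\min w\le d_{j+nM}.
\end{gathered}
\end{equation}
For $n=2$, a $j$-trap gives the claim. Assume \eqref{eq:descent} for $n$, and put $i=j+(n-1)M$. Every interval of length $l_{n+1}$ contains a cell of the grid of mesh size $5j^2l_n$. Divide such a cell into $j^2$ blocks, each consisting of five parts of length $l_n$.

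Let $x_b$ be the leftmost $i$-trap whose $\ell_i$-neighborhood lies in the middle part of block $b$. Let $\cD'\subset\cD$ be the set on which all $x_b$ exist and take prescribed values, and put
\[
z_b=j^{-1}\big(z(i,I_i^-(x_b))+z(i,I_i^+(x_b))\big).
\]
The shift by $-z_b$ preserves the trap $x_b$ by Step~1 and does not affect any other point of $2\ell_i\Z$. Thus $\cD'-z_b\subset\cD'$.

Let $T_b$ be the event that every excursion supported in block $b$ with $\cR\le j^{-2}e_i$ takes a value at most $d_i$ in each of the two intervals $I_i^\pm(x_b)$. It is unaffected by the shifts in other blocks. For $Z\in\cD$ we have $Z-z_b\in T_b$, since after this shift an excursion exceeding $d_i$ throughout one of the intervals has energy at least $cj^{-1}e_i$. On $G$ we also have $|z_b\cdot Z|+|z_b|^2\le C$. We apply Lemma~\ref{lem:shift}(ii) and sum over the sets $\cD'$ and over the at most $2^{j}$ cells. Outside an event of probability $\exp(-cj^2)$, every cell then has a block for which $T_b$ occurs.

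Now let $w\le d_j$ be $e_{i+2M}$-minimal on such a block. By \eqref{eq:descent}, $w\le d_{i+M}$ at a point of the second part and at a point of the fourth part. Cut $w$ there with tents of half-width $\ell_{i+M}$. The resulting excursion is supported in the block, agrees with $w$ on the middle part, and has energy at most $Cj\,e_{i+M}\le j^{-2}e_i$. By $T_b$, the function $w$ is at most $d_i$ at points of both intervals $I_i^\pm(x_b)$. As $x_b$ is a trap, $\min w\le d_{i+2M}$. This is \eqref{eq:descent} for $n+1$.

\emph{Step 5: Conclusion.} For all $n$ considered, $l_n\le\delta_j^\beta\exp(Cj^{3/4}\log j)\le L_j/3$. Let $n$ be the largest integer $n\ge2$ with $\sigma\le e_{j+nM}$, and $n=0$ if there is none. Since $e_i\le\delta_i$ and $\sigma\ge\delta_j^{10}$, we have $n\le9j/M$. Each of the intervals $x\pm[L_j/3,2L_j/3]$ therefore contains a point where $w\le d_{j+nM}$. Cutting there yields $\cR(\hat w)\le\sigma+Cj\,e_{j+nM}\le Cj16^M\sigma\le\Theta_j\sigma$.
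\end{proof}

\begin{corollary}\label{cor:peak}
Assume the conclusion of Proposition~\ref{prop:local} for all $j\ge j_1$, and let $\sigma_j\ge\delta_j^{10}$. Let $w\le d_{j_1}$ be admissible on $I_0$. Suppose that, for each $j\ge j_1$, $w$ is $\sigma_j$-minimal on all intervals of length $2L_j$ on which $w\le d_j$. Let $x$ have distance at least $r/2$ from the ends of $I_0$, and let $w(x)>0$. Then there are $j\ge j_1$ and $x'\in L_j\Z$ such that $w(x)\le d_j$, $|x-x'|\le CL_j$ and $N_j(x',\Theta_j\sigma_j)$ occurs.
\end{corollary}
\begin{proof}
Since $L_{j-1}/L_j\to2^\beta$, there is a constant $C_1$ with $(C_1+1)L_j\le C_1L_{j-1}$ for large $j$. Take the smallest $j\ge j_1$ such that $w(s)>d_{j+1}$ for some $s$ with $|s-x|\le C_1L_j$. Then $w\le d_j$ within distance $(C_1+1)L_j$ of $x$. Apply the proposition at $s$, and let $x'$ be a grid point nearest to $s$.
\end{proof}

\section{The Area of the Undecided Region}\label{sec:area}
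We can now determine the response of the segmentation to a change of the threshold.

\begin{theorem}[Area of the undecided region]\label{thm:area}
Let $\Omega=\R^2/\Z^2$, let $c_1\ne c_2$ and $\nu>0$ be fixed, and let $u_0$ be given by \eqref{eq:image} with $0<H<\frac12$. Almost surely on the event that the minimizer $\chi$ of $E$ is nonconstant,
\[
\lim_{\eta\to0}\frac{\log\area[u,\eta]}{\log\eta}=\lim_{\eta\to0}\frac{\log\Delta(\eta)}{\log\eta}=\alpha=\frac{2-H}{1+H}\,.
\]
\end{theorem}
In particular, the exponent depends neither on the underlying image $\bar u$ nor on the amplitude of the texture.
\begin{proof}
Recall that $\alpha=(1+\beta)/(1-\beta)$. By Proposition~\ref{prop:average}, it suffices to argue on $G$. By \eqref{eq:compare}, we need upper bounds for $\Delta(\pm\eta)$ and a lower bound for $\Delta(\eta)$. The bound for $\Delta(-\eta)$ follows from that for $\Delta(2\eta)$, applied to $-f$, by taking complements and using uniqueness.

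\emph{Upper bound.} By \eqref{eq:mean}, $\Delta(\eta)\le\eta^{3/4}$ except with probability $C\eta^{1/4}$. Put $j_1=\lceil\frac13\log_2\frac1\eta\rceil$. For small $\eta$, Lemma~\ref{lem:geometry} then shows that in each chart $\Sigma_\eta$ is the subgraph of $h+w$ with an admissible $w\le d_{j_1}$. Let $G'\subset G$ be the event that this holds and that the conclusion of Proposition~\ref{prop:local} is valid for all $j\ge j_1$. Then $\Prob(G\setminus G')\le C\eta^{1/4}$.

As $\Sigma_\eta$ minimizes $J_{f+\eta}$, Corollary~\ref{cor:peak} applies with $\sigma_j=2\eta L_jd_j\ge\delta_j^{10}$. Let $n_j$ count the points $x'\in L_j\Z$, in all charts, for which $N_j(x',\Theta_j\sigma_j)$ occurs. The corollary and Lemma~\ref{lem:short} give
\[
\Delta(\eta)\le C\sum_{j\ge j_1}n_jL_j\delta_j\quad\text{on }G',\qquad\Ex[n_j;G]\le C\Theta_j^7\,\eta\,\delta_j^{\beta-1}.
\]
For $1/\alpha<s<1$ it follows that
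\[
\Ex[\Delta(\eta)^s;G']\le C\eta\sum_j\Theta_j^8\,\delta_j^{s(1+\beta)-(1-\beta)}\le C(s)\,\eta .
\]
Hence $\Prob(G\cap\{\Delta(\eta)^s>\eta^{1-\epsilon}\})\le C(s)\eta^\epsilon$ for $0<\epsilon\le\frac14$. The Borel-Cantelli lemma along dyadic $\eta$ and the monotonicity of $\Delta$ yield $\Delta(\eta)\le\eta^{\alpha-o(1)}$.

\emph{Lower bound.} Fix $0<\epsilon<\beta/2$ and a large $i$, and put
\[
\delta=\delta_i,\qquad\tau=\delta^{\beta-2\epsilon},\qquad j_1=\lceil i/5\rceil,\qquad j_2=\lfloor(1-\epsilon)i\rfloor .
\]
Call an excursion \emph{cheap} if $\int w\ge\delta^{1+\beta+\epsilon}$ and $\cR(w)\le\delta^{2-3\epsilon}$. Let $A\subset G$ be the event that $\chi$ is nonconstant and the first chart carries no cheap excursion. We claim that
\begin{equation}\label{eq:cheap}
\Prob(A)\le C\delta^\epsilon .
\end{equation}

Let $L=C_2L_{j_2}$ with a large constant $C_2$, and let $0\le o<3L$. Consider the points $x_b=o+3bL$, $b\in\Z$, in the middle third of $I_0$. Let $T_b$ be the event that a cheap excursion is supported in $[x_b-L,x_b+L]$. Put $A_b=A\cap\{Q_i(x_b)\le2K\}$, and let $z$ be the pin $z(i,[x_b-\ell_i/4,x_b+\ell_i/4])$, with field $g$.

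For $Z\in A_b$, a trapezoid of height $d_i$ over this interval has relative energy at most $Ce_i$. By \eqref{eq:pin}, $Z+\lambda z\notin\cD$ for $\lambda\ge C$. Each line in direction $z$ that meets $A_b$ thus intersects $\cD$ in a half-line, at whose end $Z^*$ we have $|z\cdot Z^*|\le C$. Let $B_b$ be the union of the segments $\{Z^*-\lambda z:0<\lambda<\tau\}$ over these lines. Since $|z|$ is comparable to $1$, each segment has one-dimensional Gaussian measure at least $c\tau$. By Fubini's theorem,
\begin{equation}\label{eq:segments}
\Prob(B_b)\ge c\tau\,\Prob(A_b).
\end{equation}
On $B_b$, no $T_{b'}$ with $b'\ne b$ occurs. Moreover, by \eqref{eq:pin}, adding a bounded multiple of $g$ changes $f$ and each $Q_j$ with $j<i+4$ by at most a constant, and it leaves the other $Q_j$ unchanged. Hence $B_b\subset G_{K'}$ with $K'=K'(K)$, and we use the preceding results with $K'$.

We show that $T_b$ occurs on most of $B_b$. For $Z\in B_b$ we have $Z+\tau z\notin\cD$, so the smallest minimizer $\Sigma'\supset\Sigma$ of $J_{f+\tau g}$ differs from $\Sigma$. This forces $\int_{\Sigma'}g>0$, as otherwise $\Sigma$ would also minimize $J_{f+\tau g}$. Furthermore,
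\[
J_f(\Sigma')-J_f(\Sigma)\le\tau\int_\Omega g\le\sigma:=C\tau e_i,
\]
and $\sigma$ is comparable to $\delta^{2-2\epsilon}$. We discard three events:
\begin{itemize}
\item The event $|\Sigma'\setminus\Sigma|\ge\delta^{1/2}$. By \eqref{eq:growth} it implies $\Delta(2\sigma\delta^{-1/2})\ge\frac12\delta^{1/2}$, so its probability is at most $C\sigma/\delta$ by \eqref{eq:mean}.
\item The failure of Proposition~\ref{prop:local} for some $j\ge j_1$, of probability at most $\exp(-ci^2)$.
\item The occurrence of $N_j(x',\Theta_j\sigma)$ for some $j_1\le j<j_2$ and some $x'\in L_j\Z$ with $|x'-x_b|\le CL_j$. By Lemma~\ref{lem:short}, its probability is at most $C\Theta_i^7\sigma/e_{j_2}\le C\Theta_i^7\tau\delta^{(2-\beta)\epsilon}$.
\end{itemize}
Their total probability is at most $\tau\delta^\epsilon$. On the rest of $B_b$, Lemma~\ref{lem:geometry} shows that $\Sigma'$ is the subgraph of $h+w$ with an admissible $w\le d_{j_1}$. This function is $\sigma$-minimal on every interval, and $w(x)>\delta$ at some point with $|x-x_b|\le\ell_i$. Since $\sigma\ge\delta_{j_1}^{10}$, Corollary~\ref{cor:peak} shows that $N_j(x',\Theta_j\sigma)$ occurs for some $j_2\le j\le i+3$ and $|x'-x_b|\le CL_j$. By Lemma~\ref{lem:short}, the corresponding excursion is cheap. So $T_b$ occurs if $C_2$ is large enough.

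The events $B_b\cap T_b$ are pairwise disjoint. Summing \eqref{eq:segments} over $b$ therefore gives
\[
c\tau\sum_b\Prob(A_b)\le1+CL^{-1}\tau\delta^\epsilon .
\]
On $G$, we have $Q_i\le2K$ on at least half of the middle third. The mean of $\sum_b\Prob(A_b)$ over $o$ is thus at least $cL^{-1}\Prob(A)$. We conclude that $\Prob(A)\le C(L/\tau+\delta^\epsilon)$. Since $L/\tau\le C\Theta_i\delta^{(2-\beta)\epsilon}$, this proves \eqref{eq:cheap}.

By the Borel-Cantelli lemma, almost surely on $G\cap\{\chi\text{ nonconstant}\}$ there is a cheap excursion for every large $i$. Then \eqref{eq:growth} gives $\Delta(2\delta_i^{1-\beta-4\epsilon})\ge\frac12\delta_i^{1+\beta+\epsilon}$. As $\epsilon$ is arbitrary and $\Delta$ is monotone, $\Delta(\eta)\ge\eta^{\alpha+o(1)}$.
\end{proof}

\section{Consequences for the A Posteriori Error Estimator}\label{sec:estimator}
It remains to translate Theorem~\ref{thm:area} into statements on the energy and on the estimator.

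\begin{theorem}[Growth of the energy and rate of the estimator]\label{thm:estimator}
Under the assumptions of Theorem~\ref{thm:area}, the following holds almost surely on the event that $\chi$ is nonconstant.
\begin{itemize}
\item[(i)] As $S\to0$, with the infimum taken over characteristic functions,
\[
\inf\big\{E[\tilde\chi]-E[\chi]:\|\tilde\chi-\chi\|_{L^1}\ge S\big\}=S^{\frac3{2-H}+o(1)} .
\]
\item[(ii)] Uniformly over all pairs $(v,q)$, as $0<\err_u^2[v,q]\to0$,
\[
\err_\chi[v,q]=\big(\err_u^2[v,q]\big)^{\frac{2-H}{4+H}+o(1)} .
\]
\item[(iii)] There are pairs with $\err_u^2[v,q]\to0$ for which the true error $\|\chi-\chi_{[v>\frac12]}\|_{L^1}$ obeys the same law.
\end{itemize}
\end{theorem}
Thus, for these images, no bound on the error of the thresholded solution in terms of the duality gap can have a better exponent than \eqref{eq:errchi}.
\begin{proof}
(i) Apply \eqref{eq:growth} to $A\cup\Sigma$ and its counterpart for subsets to $A\cap\Sigma$. By submodularity, $J_f(A)-J_f(\Sigma)\ge\eta(|A\triangle\Sigma|-\Delta(\eta)-\Delta(-\eta))$ for every $A$. The choice $\eta=S^{1/\alpha+\epsilon}$ gives the lower bound. For the upper bound, use $J_f(\Sigma_\eta)-J_f(\Sigma)\le\eta\Delta(\eta)$ with $\eta=S^{1/\alpha-\epsilon}$. Finally, $1+1/\alpha=3/(2-H)$.

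(ii) Write $\Gamma=\err_u^2[v,q]$ and $\eta_*=\Gamma^{1/(\alpha+2)}$. By \eqref{eq:erru} and Chebyshev's inequality,
\[
\max\big\{\tfrac14\area[u,\eta/2],\ \Gamma\eta^{-2}\big\}\le\area[v,\eta]+\Gamma\eta^{-2}\le\area[u,2\eta]+2\Gamma\eta^{-2}.
\]
On the right we take $\eta=\eta_*$. On the left we use the first term for $\eta\ge\eta_*$ and the second one otherwise. Both bounds are $\Gamma^{\alpha/(\alpha+2)+o(1)}$, and $\alpha/(\alpha+2)=(2-H)/(4+H)$.

(iii) Let $q$ be an exact predual solution, so that $\DRel[q]=-\ERel[u]$. Let $v=\frac12+\eta$ on $[\frac12-\eta<u\le\frac12+\eta]$ and $v=u$ elsewhere. By \eqref{eq:compare}, the true error is $\eta^{\alpha+o(1)}$. By the coarea formula, $\ERel[v]$ equals $\int_0^1J_{f+(1-2s)(\theta_1+\theta_2)}([v>s])\dd s$ up to a constant. The superlevel sets of $v$ and $u$ differ only for $\frac12-\eta\le s<\frac12+\eta$. There, $[v>s]=[u>\frac12-\eta]$ is optimal for the level $\frac12-\eta$, so the integrand exceeds that of $u$ by at most $C\eta\,\area[u,\eta]$. Hence $\Gamma\le C\eta^2\area[u,\eta]=\eta^{\alpha+2+o(1)}$, with $C$ depending on the image. The true error is therefore at least $\Gamma^{\alpha/(\alpha+2)+o(1)}$, and \eqref{eq:errchi} together with (ii) gives the reverse inequality.
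\end{proof}

\section{Conclusions}
For planar periodic images with the Gaussian texture \eqref{eq:image} and $0<H<\frac12$, the steepness of the relaxed solution at a nontrivial interface follows an exact power law. Texture makes the segmentation asymptotically more stable and easier to certify from a given duality gap. As $H$ decreases from $\frac12$ to $0$, the growth exponent of the energy falls from $2$ to $\frac32$, and the rate of the estimator rises from $\frac13$ to $\frac12$.

The results are asymptotic and do not say at which resolution these laws become visible, nor how expensive a small duality gap is to reach. The conditioning in Section~\ref{sec:pin} uses that the bumps are nonnegative and compactly supported. We expect the same exponents for stationary fractional Gaussian fields, but this is not proved here.

\end{document}
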